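# Causal Discovery Under Arbitrary Selection Bias: The Optimal Number of Errors Is Logarithmic in the Retained Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Data for causal discovery often come from a small, unrepresentative part of the population. Existing guarantees restrict the selection mechanism, need interventions, or return only an equivalence class. We allow any mechanism, hard or soft, depending on all $d$ variables. If it retains a fraction $\rho$ of the population, we show that the minimax number of nodes with wrongly estimated parents is of order $\min\{d,\log(1/\rho)\}$. This holds for three classes of Additive Noise Models (ANMs): well-conditioned linear non-Gaussian models with any number of edges, sparse models with bounded nonlinear mechanisms, and sparse stable models with an identifiability margin. Polynomial-time methods attain the rate without knowing $\rho$, and the two nonlinear methods need only $O(\log d)$ samples. Almost the whole graph is therefore recoverable exactly when $\rho=e^{-o(d)}$. The lower bound holds for hard selection at every sample size. Identifiability alone does not give this robustness: in an identifiable Gaussian model, discarding half of the population can reverse every edge.

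## 1 Introduction

Selection bias is a basic obstacle to learning causal structure from observational data. Conditioning on inclusion in a sample can create dependences, remove them, and make an effect look like a cause (Heckman, 1979).

FCI allows selection but returns an equivalence class (Spirtes et al., 2000), which is typically uninformative when selection depends on every variable. Zhang et al. (2016) orient a pair of variables under outcome-dependent selection, and Dai et al. (2025) use interventions. Qiu et al. (2026) observe that truncation preserves the score $\nabla\log p$ inside the retained region, and derive a population-level test for sinks of an ANM. They leave open soft selection and reliable estimation under severe truncation.

We address both questions with no assumption on the selection mechanism. Exact recovery is then impossible, so we ask how much of the graph can be lost. The answer is governed by the logarithm of the retained fraction and does not grow with the number of variables.

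**Contribution.** We show that hard selection is no easier than soft selection at any finite sample size, and that a small distortion can destroy a whole graph (Section 3). We then determine the minimax error for three classes of ANMs (Section 4, Table 1). The methods are a closed-form estimator for linear models and two linear programs for nonlinear ones (Section 5). To our knowledge, these are the first finite-sample guarantees for recovering a causal graph under unrestricted selection.

| ANM class | Graph | Faithfulness assumed | Samples | Minimax error |
|---|---|---|---|---|
| (L) Linear non-Gaussian | may be dense | no | any $n$ | $\min\{d,\ \log\frac1\rho+\frac{d^2}{n}\}$ |
| (B) Bounded nonlinear | bounded degree | no | $O(\log d)$ | $\min\{d,\ \log\frac1\rho\}$ |
| (R) Restricted, margin $\gamma$ | bounded degree | yes | $O(\log d)$ | $\min\{d,\ \gamma^{-2}\log\frac1\rho\}$ |

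*Table 1: Rates up to constants, for $\rho$ below a constant. The error is the squared Frobenius error of the coefficient matrix in (L), and the number of wrong parent sets in (B) and (R).*

## 2 Preliminaries and Problem Setup

Let $P$ be the law of an ANM on a DAG $\mathcal G$ with $d\ge2$ nodes:
$$X_j=f_j(X_{\mathrm{PA}_j})+N_j,\qquad j=1,\dots,d .$$
The noises are independent, with densities $p_j$. The *family* of $j$ is $F_j=\{j\}\cup\mathrm{PA}_j$. The graph has *degree at most* $\Delta\ge1$ if each node has at most $\Delta$ parents and at most $\Delta$ children. Lipschitz constants of mechanisms refer to the $\ell_1$ norm, and $\|\cdot\|$ is the operator norm.

**Arbitrary selection.** A unit with value $x$ is retained with probability $w(x)$. The function $w:\mathbb R^d\to[0,1]$ is measurable and unknown, and $\mathbb E_Pw\ge\rho$. Selection is *hard* if $w$ is an indicator. We observe $n$ independent draws from $Q=wP/\mathbb E_Pw$, with empirical law $\hat Q$. Throughout,
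$$k=\log(1/\rho).$$

**Causal discovery under selection.** An estimator returns a parent set for each node. Its error $\operatorname{err}$ is the number of nodes at which this set is wrong. When all parent sets have size at most $\Delta$, this is within a factor $2\Delta$ of the structural Hamming distance.

> *How many errors can an unknown selection mechanism force, and can an efficient method make no more than that?*

## 3 The Blessing of Dimension

### 3.1 Preservation of Most Mechanisms

Number the nodes in a causal order. Let $q_j(\cdot\mid x_{<j})$ be the conditional law of $X_j$ under $Q$, and put
$$H_j=\mathbb E_Q\,\mathrm{KL}\big(q_j(\cdot\mid X_{<j})\,\big\|\,p_j(\cdot-f_j(X_{\mathrm{PA}_j}))\big).$$
Since $dQ/dP\le1/\rho$, the chain rule gives
$$\sum_{j=1}^d H_j=\mathrm{KL}(Q\|P)\le k. \tag{1}$$
So selection can appreciably distort only $O(k)$ mechanisms. This use of entropy is classical (Marton, 1996; Raz, 1998). The difficulty is that the distorted nodes are unknown, and errors made there can spread.

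### 3.2 When Identifiability Is Not Enough

Hard selection preserves the score, but finitely many samples cannot exploit this uniformly over truncation regions. The next statement uses the random-set idea of Daskalakis et al. (2018).

**Proposition 1 (Hard selection imitates soft selection).** *Suppose two models have densities $\pi_0,\pi_1$ with $\int\min(\pi_0,\pi_1)>\rho$, and their parameters are at distance at least $2r$ in some metric. Fix any $n$ and any estimator. Then one of the models, under some hard selection retaining at least $\rho$, forces an error of at least $r$ with probability at least $1/3$. The retained region can be a union of grid cubes.*

**Example 1 (Failure case).** Let $\mathcal G_0$ be
$$u_1,u_2\to x_1\to\cdots\to x_m\to v_1,v_2,$$
and let $\mathcal G_1$ be its reversal. Take linear mechanisms with coefficients $1/2$ and standard Gaussian noise. Each DAG is alone in its Markov equivalence class. Each is also identifiable from the equality of noise variances (Peters and Bühlmann, 2014). Expanding the squares shows
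$$\pi_0\,e^{-[(v_1+v_2)^2+x_1^2]/8}=\pi_1\,e^{-[(u_1+u_2)^2+x_m^2]/8}.$$
Under $\pi_0$, $\operatorname{Var}x_t\le3/2$ for all $t$ and $\operatorname{Var}(v_1+v_2)\le7/2$. Jensen's inequality gives $\int\min(\pi_0,\pi_1)\ge e^{-5/8}>1/2$. By Proposition 1, selection with $\rho=1/2$ can force any method to make $d/2$ errors.

Here all the evidence about direction sits at the two ends of the chain. A robust method needs evidence near each node, and it must prevent a distorted node from influencing many decisions.

## 4 Causal Discovery Methods Robust to Arbitrary Selection

### 4.1 Intuition and Definitions

We do not remove sinks one at a time, because one early mistake could affect every later step. In the linear case we compute each structural equation directly. In the nonlinear case we choose all parent sets at once, with a cap on how often each node may be used.

Fix $\kappa\ge1$ and $\gamma\in(0,1]$.

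**Definition 1 (Class L).** The model is $X=BX+N$ with $B$ acyclic and $\|I-B\|,\|(I-B)^{-1}\|\le\kappa$. Each noise:

- has variance $\sigma_j^2\ge\kappa^{-2}$;
- satisfies the log-Sobolev inequality $\operatorname{Ent}(h^2)\le2\kappa^2\,\mathbb E\,h'^2$;
- is at Kolmogorov distance at least $\gamma$ from the Gaussian with the same mean and variance.

Let $\mathcal F_T$ be the set of $\kappa$-Lipschitz functions $\mathbb R^T\to[-\kappa,\kappa]$ that are *active* in every coordinate $i\in T$. This means that some two points of $[-\kappa,\kappa]^T$ differing only in coordinate $i$ have values at least $\gamma$ apart.

**Definition 2 (Class B).** The degree is at most $\Delta$ and $f_j\in\mathcal F_{\mathrm{PA}_j}$. The noise densities lie in a fixed nonempty $L^1$-compact set $\mathcal N$ with two properties.

- There are continuous, positive, integrable functions $\ell,u$ with $\ell(t)\le p(t-a)\le u(t)$ for all $p\in\mathcal N$ and $|a|\le\kappa$.
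- For each $N\sim p\in\mathcal N$, the survival function $\bar F$ of $N$ or of $-N$ satisfies $\bar F(t+a)/\bar F(t)\to0$ as $t\to\infty$, for every $a>0$.

This covers sigmoid networks with Gaussian or Gumbel noise, as in the experiments of Qiu et al. (2026). It allows any depth and assumes no decay of correlations.

For the third class, let $\operatorname{dist}(\mu,\nu)=\inf\mathbb E[|Y-Y'|_1\wedge1]$, where the infimum is over couplings of $\mu$ and $\nu$. For $T\subseteq U$, $j\notin U$ and a $\kappa$-Lipschitz $g$ on $\mathbb R^T$, put $R=X_j-g(X_T)$ and
$$D_\mu(j,g,U)=\operatorname{dist}\big(\mathrm{Law}_\mu(R,X_U),\ \mathrm{Law}_\mu(R)\otimes\mathrm{Law}_\mu(X_U)\big).$$
Let $D_\mu(j,T,U)$ be the infimum over such $g$. A set $F$ is *headed* if $h\in F\subseteq F_h$ for some $h$. This *head* $h$ is unique by acyclicity.

**Definition 3 (Class R).** The degree is at most $\Delta$ and $\mathbb Ee^{|N_j|/\kappa}\le2$. The model is *stable*: $|f_j(x)-f_j(x')|\le\sum_i\Lambda_{ji}|x_i-x_i'|$ for a nonnegative matrix $\Lambda$ supported on the edges, and all row and column sums of $(I-\Lambda)^{-1}$ are at most $\kappa$. Finally, it has *margin* $\gamma$:

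- **(M1)** $D_P(j,T,(T\cup F)\setminus j)\ge\gamma$ whenever $F$ is headed, $j\in F\setminus T$, $|T|\le\Delta$ and $F\setminus j\not\subseteq T$.
- **(M2)** $D_P(j,F_h\setminus j,F_h\setminus j)\ge\gamma$ for every edge $j\to h$.

The margin concerns only the unselected law. (M1) quantifies faithfulness. (M2) quantifies the absence of a backward additive model, which is the purpose of the restricted ANM condition (Peters et al., 2014).

**Proposition 2 (Margins).**

*(a) Suppose $P$ is faithful, and for no edge $j\to h$ is $X_j$ a $\kappa$-Lipschitz function of $X_{F_h\setminus j}$ plus independent noise. Then (M1) and (M2) hold for some $\gamma>0$.*

*(b) Let $\kappa\ge3$. There are $b_0,c_0>0$, depending only on $\Delta$ and $\kappa$, with the following property. On every DAG of degree at most $\Delta$ and for $0<b\le b_0$, the model with $f_j=b\prod_{i\in\mathrm{PA}_j}\cos x_i$ and standard logistic noise lies in class R with $\gamma=c_0b$.*

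### 4.2 Main Results: Linear and Nonlinear ANMs

Constants $c,C$ depend only on the parameters of the class, never on $d,n,\rho$ or $w$. The algorithms use the class parameters but not $\rho$. Full proofs are in Appendix A.

The linear method rests on an identity. Center $X$, and let $W=I-B$ and $\Theta=\operatorname{Cov}(X)^{-1}$. Define
$$M(u)=\frac{\mathbb E[Xe^{\mathrm iu\cdot X}]}{\mathbb E[e^{\mathrm iu\cdot X}]},\qquad m_j(t)=\frac{\mathbb E[N_je^{\mathrm itN_j}]}{\mathbb E[e^{\mathrm itN_j}]},$$
$$r_j(s,t)=\Theta\big[M(se_j+t\Theta e_j)-M(se_j)-M(t\Theta e_j)\big]. \tag{2}$$

**Proposition 3 (Closed form for a structural equation).** *In a linear ANM with finite variances, wherever the denominators are nonzero,*
$$r_j(s,t)=\frac{c_j(s,t)}{\sigma_j^2}\,W^\top e_j,\qquad c_j(s,t)=m_j(s+t/\sigma_j^2)-m_j(s)-m_j(t/\sigma_j^2).$$

*Proof sketch.* The variable $X_j$ contains the noises of $j$ and its ancestors. The variable $(\Theta X)_j$ contains the noises of $j$ and its children. They share only $N_j$, and the mixed difference isolates it.

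**Theorem 1 (Linear non-Gaussian ANM).** *In class L, under any selection, Algorithm 1 uses $O(nd^2+d^3)$ operations and satisfies*
$$\mathbb E\|\hat B-B\|_F^2\le C\min\{d,\ \log(1/\rho)+d^2/n\}.$$

If all nonzero coefficients have magnitude at least $\beta$, thresholding at $\beta/2$ gives $\operatorname{err}\le4\beta^{-2}\|\hat B-B\|_F^2$.

**Theorem 2 (Bounded nonlinear ANM).** *In class B, let $n\ge C\log(d/\eta)$. Under any selection, with probability at least $1-\eta$, Algorithm 2 satisfies*
$$\operatorname{err}\le C\log(1/\rho).$$

*Proof sketch.* The light tail of $N_j$ forces any additive representation of $X_j$ to use only parents of $j$, whatever the distant mechanisms are. By (1), this applies outside $O(k)$ nodes. The usage cap limits the influence of those nodes.

**Theorem 3 (Restricted ANM).** *In class R, let $n\ge C\log(d/\eta)$. Under any selection, with probability at least $1-\eta$, Algorithm 3 satisfies*
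$$\operatorname{err}\le C_{\Delta,\kappa}\,\gamma^{-2}\log(1/\rho).$$

*Proof sketch.* Outside $O(k/\gamma^2)$ nodes, all residual tests answer as they would under $P$. We show that making all tests involving $m$ nodes arbitrary moves the optimum of our linear program by only $O(m)$ in $\ell_1$.

**Theorem 4 (Optimality).** *Let $\kappa\ge3$, and let $\gamma$ be small enough in terms of $\Delta,\kappa$. For each class there is $\rho_0>0$ such that the following holds for all $\rho\le\rho_0$, all $n$ and all estimators.*

*(a) Some model in the class, under some hard selection retaining at least $\rho$, forces $\operatorname{err}\ge c\min\{d,k\}$ with probability at least $1/3$. In class L, all nonzero coefficients can equal $1/2$.*

*(b) In class R, this bound improves to $c_{\Delta,\kappa}\min\{d,k/\gamma^2\}$.*

*(c) In class L, the worst case of $\mathbb E\|\hat B-B\|_F^2$ over models and such selections is at least $c\min\{d,k+d^2/n\}$.*

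**Remark 1 (Exact recovery and exceptional nodes).** Since $\operatorname{err}$ is an integer, Theorems 2 and 3 give exact recovery once $\rho$ exceeds a constant smaller than one. The margin may also fail on all tests involving an unknown set $E$ of nodes. The proof of Theorem 3 then adds only $C_\Delta|E|$ errors.

## 5 Estimation

The constants and finite sets below depend only on the class, and are fixed in the proofs.

**Algorithm 1 (Class L).**

1. Center the columns of the $n\times d$ data matrix, divide by $\sqrt n$, and clip the singular values at $K$. Call the result $Y$.
2. Clip the eigenvalues of $Y^\top Y$ to $[\kappa^{-4},\kappa^4]$, and let $\hat\Theta$ be the inverse.
3. On a finite grid of points $(s,t)$, compute $\hat r_j(s,t)$ from (2), using $\hat\Theta$ and the empirical law of the rows of $\sqrt nY$.
4. For each $j$, choose the grid point maximizing the modulus of the $j$th coordinate $\hat r_{jj}$. Let row $j$ of $\hat W$ be the projection of $\operatorname{Re}(\hat r_j/\hat r_{jj})$ onto the Euclidean ball of radius $\kappa$. Use $e_j$ if a denominator vanishes.
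5. Return $\hat B=I-\hat W$ with its diagonal set to zero.

The nonlinear methods assign weights $z_{j,T}\ge0$ to candidate parent sets $T\not\ni j$ with $|T|\le\Delta$. Both impose the usage cap
$$\sum_{(j,T):\ l\in T\cup\{j\}}z_{j,T}\le\Delta+1\qquad\text{for every node }l. \tag{3}$$
Both return, for each $j$, a set $T$ of largest weight, and both run in time $\operatorname{poly}(n)\,d^{O(\Delta)}$.

**Algorithm 2 (Class B).**

1. Allow the pair $(j,T)$ if $D_{\hat Q}(j,g,T)\le\tau/2$ for some $g$ in a finite net of $\mathcal F_T$.
2. Over allowed pairs, maximize $\sum(|T|+1)z_{j,T}$ subject to (3) and $\sum_Tz_{j,T}\le1$ for every $j$.

**Algorithm 3 (Class R).**

1. Let $\hat D(j,T,U)$ be the minimum of $D_{\hat Q}(j,g,U)$ over a finite net of $\kappa$-Lipschitz functions, centered at the sample medians.
2. Say that $(j,T)$ *explains* a set $F\ni j$ if $\hat D(j,T,(T\cup F)\setminus j)\le\gamma/2$. Allow the pairs that explain $\{j\}$.
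3. Put $L=(\Delta+1)2^\Delta$. Over allowed pairs and slack variables $y_l\ge0$, minimize $\sum2^{|T|}z_{j,T}+2L\sum_ly_l$ subject to (3) and
$$\sum_{(j,T)\text{ explains }F}z_{j,T}+\sum_{l\in F}y_l\ge1\qquad\text{whenever }1\le|F|\le\Delta+1. \tag{4}$$

## 6 Conclusion

In three broad classes of ANMs, an arbitrary selection mechanism can hide order $\log(1/\rho)$ parent sets and no more. Efficient methods recover the rest, with sample sizes that do not grow as selection becomes more severe.

**Limitations and Future Work.** The constants in Theorems 1 and 2 come from compactness and are not explicit. We have not optimized the dependence on $\Delta$ or run experiments. The output may contain cycles through wrongly estimated nodes, and it does not mark those nodes. Hidden confounding and nonlinear models with hubs remain open.

## A Proofs

### A.1 Hard Selection Imitates Soft Selection

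*Proof of Proposition 1.* Put $\alpha=\int\min(\pi_0,\pi_1)$ and $w_a=\min(\pi_0,\pi_1)/\pi_a$. Selecting model $a$ by $w_a$ gives the same law $Q$ for $a=0,1$. By the triangle inequality, there is an $a$ for which the error is at least $r$ with $Q^n$-probability at least $1/2$. Let $P$ be that model and $w=w_a$.

Tile $\mathbb R^d$ by dyadic cubes of side $2^{-t}$. Form a random set $\mathcal B$ by keeping each cube $J$ independently with probability $\mathbb E_P[w\mid J]$. As $t\to\infty$, these averages tend to $w$ in $L^1(P)$, and $\max_JP(J)\to0$. The mass $P(\mathcal B)$ has mean $\alpha$ and variance at most $\max_JP(J)$. So it exceeds $\rho$ with probability tending to one.

Generate the truncated sample by drawing $Y_1,Y_2,\dots$ from $P$ and keeping the points in $\mathcal B$. For fixed $m$, the first $m$ draws lie in distinct cubes with probability tending to one. Given such draws, the acceptance decisions are independent. Hence the first $m$ draws and decisions converge in total variation to those of rejection sampling with $w$.

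Taking $m$ large, the law of the first $n$ accepted points, averaged over $\mathcal B$, tends to $Q^n$ in total variation. For large $t$, some realization of $\mathcal B$ therefore has mass at least $\rho$ and failure probability at least $1/3$. ∎

### A.2 Linear Models

*Proof of Proposition 3.* Put $A=W^{-1}$ and $\Sigma_N=\operatorname{diag}(\sigma_l^2)$, so that $X=AN$ and $A^\top\Theta=\Sigma_N^{-1}W$. Independence gives
$$M(se_j+t\Theta e_j)=\sum_l m_l\big(sA_{jl}+tW_{lj}/\sigma_l^2\big)\,Ae_l .$$
A node $l\ne j$ cannot be both an ancestor and a child of $j$, so $A_{jl}W_{lj}=0$. Since $m_l(0)=0$, its term cancels in (2). Also $A_{jj}=W_{jj}=1$. The bracket in (2) is therefore $c_j(s,t)Ae_j$, and $\Theta Ae_j=\sigma_j^{-2}W^\top e_j$. ∎

We use standard facts about the log-Sobolev inequality (Ledoux, 2001; Otto and Villani, 2000). It passes to the product law $\mu$ of $N$ with the same constant. Every function of $N$ that is 1-Lipschitz in the Euclidean norm is then sub-Gaussian about its mean, with variance proxy $\kappa^2$. Moreover, $W_2^2(\nu,\mu)\le2\kappa^2\mathrm{KL}(\nu\|\mu)$ for every $\nu$, where $W_2$ is the quadratic Wasserstein distance. In particular, $\Sigma=\operatorname{Cov}X$ has spectrum in $[\kappa^{-4},\kappa^4]$.

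*Proof of Theorem 1.* The algorithm is translation invariant, so assume $\mathbb EX=0$. Rows of $W$ and $\hat W$ have norm at most $\kappa$, so the squared error is at most $4\kappa^2d$. We may therefore assume $n\ge d$.

**Step 1: the grid.** Let $t_0=\kappa^{-6}/2$. For $(s,t)\in[0,t_0]^2$, put $U=sI+t\Theta$ and $u_j=Ue_j$. Then $\operatorname{Var}(u_j\cdot X)\le1$, so $\varphi_j=\mathbb Ee^{\mathrm iu_j\cdot X}$ has modulus at least $1/2$. The same holds for the denominators in $c_j$, so $|c_j|\le C$.

We claim that some dyadic product grid in $[0,t_0]^2$, including the axes, satisfies $\max|c_j|\ge c$ for every noise in the class. Otherwise, take centered noises with $|c_j|\le1/m$ on the grid of level $m$. They are uniformly sub-Gaussian, so a subsequence converges weakly, together with its variances and its functions $c_j$.

For the limit law, $c_j$ vanishes on the square. Differentiating in $s$ and $t$ gives $m_j''=0$ on an interval. The characteristic function is entire and equals the exponential of a quadratic on that interval, so the limit is a nondegenerate Gaussian. This contradicts the Kolmogorov separation.

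**Step 2: an unselected sample.** By (1) and the transport inequality, we can couple the observations with $n$ independent draws from $P$, at mean squared distance at most $2\kappa^4k$ per draw. Let $\mathbf X$ be the matrix of these draws divided by $\sqrt n$. For each grid point define, with the exponential taken entrywise,
$$E=n^{-1/2}\exp(\mathrm i\sqrt n\,\mathbf XU),\qquad E_0=E-n^{-1/2}\mathbf 1\varphi^\top.$$

Each of $\sqrt n\,\mathbf X$, $\sqrt n\operatorname{Re}E_0$ and $\sqrt n\operatorname{Im}E_0$ has independent centered rows. Every unit linear functional of a row is a $C$-Lipschitz function of $N$. For example, the gradient of $\sum_ja_j\cos(u_j\cdot x)$ has norm at most $\|U\||a|$.

So the bilinear forms of these matrices at fixed unit vectors are $C$-sub-Gaussian. Take a union bound over the at most $9^{n+d}$ pairs from $1/4$-nets of the two spheres. It gives a constant $K$ such that
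$$\Omega=\{\|\mathbf X\|\le K,\ \text{and }\|E_0\|\le K\text{ at every grid point}\}$$
has probability at least $1-e^{-n}$. The complement contributes at most $4\kappa^2de^{-n}\le Cd^2/n$ to the risk.

**Step 3: perturbation.** Call a random array $Z$ *small* if $\mathbb E[\|Z\|_F^2\mathbf 1_\Omega]\le C(k+d^2/n)$.

The centered and scaled data matrix differs from $\mathbf X$ by a small matrix. Indeed, centering is a contraction, and the unselected sample mean has mean square at most $Cd/n$. Clipping singular values is the Frobenius projection onto the convex set $\{\|\cdot\|\le K\}$, which contains $\mathbf X$ on $\Omega$. Hence $Y-\mathbf X$ is small. The columns of $Y$ remain centered.

Bounded fourth moments make $\mathbf X^\top\mathbf X-\Sigma$ small, and therefore $Y^\top Y-\Sigma$ is small. Eigenvalue clipping is also a projection, and inversion is Lipschitz on its range. So $\hat\Theta-\Theta$ is small.

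Put $\hat U=sI+t\hat\Theta$ and $\hat E=n^{-1/2}\exp(\mathrm i\sqrt nY\hat U)$. Since $\|\hat E-E\|_F\le\|Y\hat U-\mathbf XU\|_F$, the difference $\hat E-E$ is small.

The estimated numerators of $M(u_j)$ are the columns of $Y^\top\hat E$. Because $Y^\top\mathbf 1=0$,
$$Y^\top\hat E-\mathbf X^\top E_0=Y^\top(\hat E-E)+(Y-\mathbf X)^\top E_0,$$
which is small. The mean of $\mathbf X^\top E_0$ is the matrix of true numerators, and each entry has variance at most $C/n$. So the numerator errors are small. The vector of denominator errors is $n^{-1/2}(\hat E-E)^\top\mathbf 1+n^{-1/2}E_0^\top\mathbf 1$, which is small too.

**Step 4: normalization.** Let $\epsilon_j$ be the sum, over the grid, of the norms of the $j$th numerator and denominator errors, plus $|(\hat\Theta-\Theta)Ae_j|$. By Step 3, the vector $(\epsilon_j)$ is small.

Suppose $\epsilon_j$ is below a suitable constant $\epsilon_0$. The true denominators have modulus at least $1/2$, the true numerators have bounded norm, and the true bracket in (2) is $c_jAe_j$. Therefore $|\hat r_j-r_j|\le C\epsilon_j$ on the grid. By Step 1, $|\hat r_{jj}|\ge c$ at the chosen point. Proposition 3 gives
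$$\frac{\hat r_j}{\hat r_{jj}}-W^\top e_j=\frac{(\hat r_j-r_j)-(\hat r_{jj}-r_{jj})W^\top e_j}{\hat r_{jj}},$$
so row $j$ has error at most $C\epsilon_j$. If $\epsilon_j\ge\epsilon_0$, its error is at most $2\kappa\le C\epsilon_j$. Summing the squares proves the theorem. ∎

### A.3 Tools for Nonlinear Models

Put $v=2\Delta+1$. The metric $\operatorname{dist}$ is at most total variation and metrizes weak convergence. For $V\supseteq U\cup\{j\}$,
$$|D_\mu(j,g,U)-D_\nu(j,g,U)|\le4\kappa\operatorname{dist}(\mu_V,\nu_V), \tag{5}$$
$$|D_\mu(j,g,U)-D_\mu(j,g',U)|\le2\,\mathbb E_\mu[|g-g'|\wedge1]. \tag{6}$$
For (5), the joint laws of $(R,X_U)$ are within $(1+\kappa)\operatorname{dist}(\mu_V,\nu_V)$ of each other, and so are the product laws. For (6), couple both residuals through the same $X$.

Each proof will specify a deterministic set $\mathcal C$ of distorted nodes. A set is *clean* if it avoids $\mathcal C$. Let $\mathcal C^+=\{j:F_j\cap\mathcal C\ne\emptyset\}$, so that $|\mathcal C^+|\le(\Delta+1)|\mathcal C|$.

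**Lemma 1.** *Suppose there are $r$ and centers $a_j$ with $Q(|X_j-a_j|>r)\le2\epsilon$ for all $j\notin\mathcal C$. Let $n\ge C_{\Delta,\epsilon,r}\log(d/\eta)$. With probability at least $1-\eta$, every clean $V$ with $|V|\le v$ has $\operatorname{dist}(\hat Q_V,Q_V)\le4v\epsilon$, and every $j\notin\mathcal C$ has $\hat Q(|X_j-a_j|>r)\le3\epsilon$.*

*Proof.* Partition the box of half-width $r$ around $a_V$ into cells of diameter at most $\epsilon$, and add its complement as one more cell. The number $m$ of cells is bounded in terms of $\Delta,\epsilon,r$. By Hoeffding's inequality, the two histograms are within $\epsilon$ in total variation except with probability $2^me^{-2n\epsilon^2}$. Coupling within cells then gives distance at most $2\epsilon+2v\epsilon$. Take a union bound over at most $(d+1)^v$ sets, including the singletons. ∎

### A.4 Bounded Nonlinear Models

Write $\ell(x_V)=\prod_{h\in V}\ell(x_h)$, and likewise for $u$.

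**Lemma 2 (Only parents pass the test).** *There is $\tau\in(0,1]$, depending only on class B, with the following property. Let $j\notin T$, $|T|\le\Delta$, $T\not\subseteq\mathrm{PA}_j$ and $V=F_j\cup T$. Let $\mu$ be a probability law on $\mathbb R^V$ with density*
$$p_j\big(x_j-f_j(x_{\mathrm{PA}_j})\big)\,\omega(x_V),\qquad \ell(x_{V\setminus j})\le\omega(x_V)\le u(x_{V\setminus j}). \tag{7}$$
*Then $D_\mu(j,g,T)\ge\tau$ for every $g\in\mathcal F_T$.*

*Proof.* Otherwise there is a sequence of such data with $D\to0$. After relabeling and passing to a subsequence, we may assume that:

- the index sets are fixed;
- $f_j$ and $g$ converge locally uniformly;
- $p_j$ converges in $L^1$ to a member of $\mathcal N$;
- $\omega/u(x_{V\setminus j})$ converges weak-$*$ in $L^\infty$.

The functions $p_j(x_j-f_j)\,u(x_{V\setminus j})$ then converge in $L^1$. So the laws converge weakly to a probability law $\mu$ of the form (7). The limit $g$ is still active in every coordinate. By (5) and (6), $R=X_j-g(X_T)$ is independent of $X_T$ under $\mu$. Its survival function $\bar G$ is continuous, because $\mu$ has a density.

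Reflecting $x_j$ if necessary, assume the right tail $\bar F$ of $p_j$ is the light one. Write $x=x_T$, let $y$ denote the coordinates in $\mathrm{PA}_j\setminus T$, and put $f^*(x)=\sup_yf_j(x,y)$. Bounding the numerator and denominator of $\mu(X_j>t\mid X_T=x)$ by (7) gives
$$c(x)\int\bar F\big(t-f_j(x,y)\big)\,\ell(y)\,dy\ \le\ \bar G\big(t-g(x)\big)\ \le\ C(x)\,\bar F\big(t-f^*(x)\big),$$
with $c(x),C(x)$ continuous and positive. All terms are continuous, so this holds for every $x$ and $t$.

The set $\{y:f_j(x,y)>f^*(x)-\gamma/2\}$ is open and nonempty. Hence the left side is at least $c'(x)\bar F(t-f^*(x)+\gamma/2)$ with $c'(x)>0$. This also holds when there are no coordinates $y$.

Choose $i\in T\setminus\mathrm{PA}_j$ and points $x,x'$ differing only in coordinate $i$, with $g(x)\ge g(x')+\gamma$. They have the same value $f^*$. For all $t$,
$$c'(x')\,\bar F(t-f^*+\gamma/2)\le\bar G(t-g(x'))\le\bar G(t+\gamma-g(x))\le C(x)\,\bar F(t-f^*+\gamma).$$
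As $t\to\infty$, this contradicts the tail condition. ∎

*Proof of Theorem 2.* **Step 1: clean sets.** Put $\epsilon=\tau/(50\kappa v)$ and $\mathcal C=\{j:H_j>\epsilon^2/v\}$. By (1), $|\mathcal C|\le vk/\epsilon^2$.

Fix versions of the kernels $q_l$. For a clean $V$ with $|V|\le v$, form $Q^V$ by replacing $q_h$ with the true kernel for each $h\in V$. The chain rule gives $\mathrm{KL}(Q\|Q^V)=\sum_{h\in V}H_h\le\epsilon^2$. By Pinsker's inequality, $Q$ and $Q^V$ are within $\epsilon$ in total variation.

The marginal of $Q^V$ on $V$ has density
$$\int\prod_{h\in V}p_h\big(x_h-f_h(x_{\mathrm{PA}_h})\big)\prod_{l\notin V}q_l(dx_l\mid x_{<l}). \tag{8}$$
For fixed $x_V$, the second product is a probability measure. So (8) has the form (7) whenever $F_j\subseteq V$. For $V=\{j\}$ it is at most $u(x_j)$. Lemma 1 therefore applies with $a_j=0$ and any $r$ with $\int_{|t|>r}u\le\epsilon$. We work on its event.

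**Step 2: the tests.** Choose the net inside $\mathcal F_T$ to be $\epsilon$-dense in the supremum norm on $[-r,r]^T$. Suppose $V=F_j\cup T$ is clean. By (5), the values of $D$ under $\hat Q$ and $Q^V$ differ by at most $20\kappa v\epsilon<\tau/2$. By Lemma 2, the pair $(j,T)$ is allowed only if $T\subseteq\mathrm{PA}_j$.

For $T=\mathrm{PA}_j$, we have $D_{Q^V}(j,f_j,T)=0$. By (6), passing to the net costs at most $2(\epsilon+3\Delta\epsilon)\le3v\epsilon$. Since $23\kappa v\epsilon<\tau/2$, the true pair is allowed.

**Step 3: the program.** Giving weight one to the true pair of each $j\notin\mathcal C^+$ is feasible. So the optimum is at least $\sum_j|F_j|-(\Delta+1)^2|\mathcal C|$.

At an optimum, let $b_j$ be the total weight of pairs $(j,T)$ for which $F_j\cup T$ is not clean. The constraints give $\sum_jb_j\le2(\Delta+1)|\mathcal C|$. Put $t_j=z_{j,\mathrm{PA}_j}$ for $j\notin\mathcal C^+$, and $t_j=0$ otherwise. All remaining weight at $j$ lies on proper subsets of $\mathrm{PA}_j$. So $j$ contributes at most
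$$|F_j|\,t_j+(|F_j|-1)(1-t_j)+(\Delta+1)b_j$$
to the objective. Summing gives $\sum_j(1-t_j)\le3(\Delta+1)^2|\mathcal C|$. The output is correct at $j$ whenever $t_j>1/2$. Hence $\operatorname{err}\le6(\Delta+1)^2|\mathcal C|\le Ck$. ∎

### A.5 Restricted Models

We use the weighted Pinsker inequality of Bolley and Villani (2005). For $\phi\ge0$ and $H=\mathrm{KL}(\nu\|\mu)$, it states
$$\int\phi\,d|\nu-\mu|\le\Big(\tfrac32+\log\int e^{2\phi}d\mu\Big)\big(\sqrt H+H/2\big).$$
Take $\phi(t)=|t|/(2\kappa)$ and let $\mu$ be a noise law of class R. Then the Wasserstein distance $W_1(\nu,\mu)$ is at most $5\kappa(\sqrt H+H)$.

*Proof of Theorem 3.* **Step 1: the tests.** Generate $X\sim P$ and $\tilde X\sim Q$ in causal order. At step $j$, use the quantile coupling between $p_j$ and the conditional law of $\tilde N_j=\tilde X_j-f_j(\tilde X_{\mathrm{PA}_j})$. By Jensen's inequality, $\mathbb E|N_j-\tilde N_j|\le5\kappa(\sqrt{H_j}+H_j)$.

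Put $\Gamma=(I-\Lambda)^{-1}$ and $\delta_j=\mathbb E|X_j-\tilde X_j|$. The Lipschitz bounds give, entrywise,
$$\delta\le5\kappa\,\Gamma\sqrt H+5\kappa\,\Gamma H .$$
The matrix $\Gamma$ has norm at most $\kappa$ on $\ell_1$, and by Schur's test also on $\ell_2$. By (1), the first vector has squared Euclidean norm at most $25\kappa^4k$, and the second has $\ell_1$ norm at most $5\kappa^2k$. With $\epsilon=\gamma/(50\kappa v)$ and $\mathcal C=\{j:\delta_j>\epsilon\}$, it follows that
$$|\mathcal C|\le110\,\kappa^4k/\epsilon^2. \tag{9}$$

Comparing two independent copies of $X$ in the same way gives $\mathbb E|X_j-\mathbb EX_j|\le2\kappa^2$. So Lemma 1 applies with $a_j=\mathbb EX_j$ and $r=(1+2\kappa^2)/\epsilon$. We work on its event. Every clean $V$ with $|V|\le v$ then has $\operatorname{dist}(\hat Q_V,P_V)\le5v\epsilon$, and the sample median of each clean coordinate is within $r$ of $a_j$.

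Adding a constant to $g$ does not change $D$. Choose the net among functions vanishing at the vector of sample medians, and make it $\epsilon$-dense on the surrounding box of half-width $2r$. By (5) and (6), every test on a clean set satisfies
$$|\hat D-D_P|\le23\kappa v\epsilon<\gamma/2 .$$
The remaining steps use only this property of $\mathcal C$. Enlarging $\mathcal C$ by $E$ therefore proves the claim in Remark 1.

**Step 2: a feasible point.** Let $z^*$ be the indicator of the true pairs. Let $n_{\mathcal G}=\sum_j2^{|\mathrm{PA}_j|}$ be the number of headed sets. Use $z^*$ at nodes outside $\mathcal C^+$, and take $y=\mathbf 1_{\mathcal C^+}$.

If $F$ avoids $\mathcal C^+$, let $j$ be its last node in causal order. Then $N_j$ is independent of $X_{(\mathrm{PA}_j\cup F)\setminus j}$, so $(j,\mathrm{PA}_j)$ explains $F$. This point is thus feasible, and an optimum $(z,y)$ satisfies
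$$\sum2^{|T|}z_{j,T}+2L|y|_1\le n_{\mathcal G}+2L(\Delta+1)|\mathcal C|. \tag{10}$$

**Step 3: headed sets.** Obtain $z^\circ$ from $z$ by setting to zero all pairs for which $T\cup\{j\}$ is not clean. By (3), $|z-z^\circ|_1\le(\Delta+1)|\mathcal C|$. For any array $a$, define
$$c_a(F)=\sum_{j\in F}\ \sum_{T\supseteq F\setminus j}a_{j,T},\qquad\text{so that}\qquad\sum_Fc_a(F)=\sum2^{|T|}a_{j,T}.$$
Then $c_{z^*}$ is the indicator of headed sets. Put $e=c_{z^\circ}-c_{z^*}$, which can be negative only on headed sets.

Let $F$ be clean and headed. By (M1), every clean pair $(j,T)$ explaining $F$ has $T\supseteq F\setminus j$. So (4) gives
$$-e(F)\le\sum_{l\in F}\Big(y_l+\sum_T(z-z^\circ)_{l,T}\Big).$$
Each node belongs to at most $L$ headed sets. In particular, at most $L|\mathcal C|$ headed sets are not clean, and $-e\le1$ on each. The negative part of $e$ therefore sums to at most $L(|y|_1+(\Delta+2)|\mathcal C|)$.

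By (10), $\sum_Fe(F)\le2L(\Delta+1)|\mathcal C|-2L|y|_1$. Adding twice the negative part gives
$$\sum_F|e(F)|\le2L(2\Delta+3)|\mathcal C|. \tag{11}$$

**Step 4: directions.** Put $\xi=z^\circ-z^*$, and consider the numbers $\xi_{j,F\setminus j}$ for $j\in F$. If $F$ is not a family, they are all nonnegative. If $F=F_h$, they vanish for $j\ne h$. This follows from (M2) when $F$ is clean, and from the definition of $z^\circ$ otherwise. In both cases there is no cancellation among them, so
$$\sum_{j\in F}|\xi_{j,F\setminus j}|=\Big|\sum_{j\in F}\xi_{j,F\setminus j}\Big|\le|e(F)|+\sum_{j\in F}\ \sum_{T\supsetneq F\setminus j}|\xi_{j,T}|.$$

Let $\alpha_s=\sum_j\sum_{|T|=s}|\xi_{j,T}|$. Summing over $|F|=s+1$ gives
$$\alpha_s\le\sum_F|e(F)|+\sum_{t=s+1}^{\Delta}\binom ts\alpha_t .$$
Downward induction from $s=\Delta$, together with (11), yields $|\xi|_1\le C_\Delta|\mathcal C|$. Hence $|z-z^*|_1\le C_\Delta|\mathcal C|$.

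If the output at $j$ is $T\ne\mathrm{PA}_j$, then $z_{j,T}\ge z_{j,\mathrm{PA}_j}$, so $j$ contributes at least one to $|z-z^*|_1$. Thus $\operatorname{err}\le C_\Delta|\mathcal C|$, and (9) completes the proof. ∎

### A.6 Margins

*Proof of Proposition 2(a).* There are finitely many tests. Suppose $D_P(j,T,U)=0$. Normalize $g(0)=0$. By Arzelà–Ascoli and (6), the infimum is attained, so $X_j-g(X_T)$ is independent of $X_U$ for some $g$. In (M2), this is excluded by hypothesis.

In (M1), pick $i\in F\setminus(T\cup\{j\})$. Then $X_j$ and $X_i$ are independent given $X_{U\setminus i}$. But they are adjacent or have a common child in $U\setminus i$, which contradicts faithfulness. ∎

*Proof of Proposition 2(b).* Stability holds for $\Delta b\le1/2$, and the logistic law has $\mathbb Ee^{|N|/3}\le2$. Put
$$s(t)=-p'(t)/p(t)=\tanh(t/2),\qquad a=\mathbb E\cos N=\pi/\sinh\pi>0,\qquad\sigma^2=\operatorname{Var}(\cos N).$$
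Integration by parts gives $\mathbb E[s(N)\sin N]=a$. All $O(\cdot)$ terms below are uniform in the graph and the variables.

Apply formula (8) with the true kernels. With $x_V$ fixed, every other coordinate equals its noise plus $O(b)$. Also, $\log p$ has bounded first and second derivatives. So for $|V|\le v$, the density of $P_V$ relative to the product logistic law is
$$1+b\sum_{h\in V}s(x_h)\,\Pi_h+O(b^2),\qquad\Pi_h=a^{|\mathrm{PA}_h\setminus V|}\prod_{i\in\mathrm{PA}_h\cap V}\cos x_i .$$
Taking $V=U\cup\{j\}$ and integrating in $x_j$ gives
$$m(x_U):=\mathbb E[e^{\mathrm iX_j}\mid X_U=x_U]=a+b\,(\sigma^2\zeta_{j,U}+\mathrm i\,a\,\Pi_j)+O(b^2), \tag{12}$$
$$\zeta_{j,U}=\sum_{h\in U:\ j\to h}s(x_h)\,a^{|\mathrm{PA}_h\setminus V|}\prod_{i\in\mathrm{PA}_h\cap U}\cos x_i .$$
Since $s$ is odd, $\mathbb E\zeta_{j,U}=O(b)$, and hence $\mathbb E|m|=a+O(b^2)$.

Fix $g$, and write $D=D_P(j,g,U)$ and $\varphi=\mathbb Ee^{\mathrm iR}=\mathbb E[e^{-\mathrm ig}m]$. Then $|\varphi|\le a+O(b^2)$. For bounded Lipschitz $\psi(x_U)$, testing against $e^{\mathrm i(R+g)}\psi$ gives
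$$\mathbb E[m\psi]=\varphi\,\mathbb E[e^{\mathrm ig}\psi]+O(D). \tag{13}$$

*Case 1: $U$ contains a child $h$ of $j$.* This covers (M2), and (M1) when $j$ is not the head. Take $\psi=1+s(x_h)\ge0$. By (12) and the oddness of $s$, the real part of the left side of (13) is
$$a\,\mathbb E\psi+b\,\sigma^2a^{|\mathrm{PA}_h|-1}\,\mathbb Es(N)^2+O(b^2).$$
The right side has modulus at most $a\,\mathbb E\psi+O(b^2+D)$.

*Case 2: $U\setminus T$ contains a parent $i$ of $j$.* This covers the rest of (M1). Take $\psi=\cos x_i-a-b\sigma^2\zeta_{i,T}$. By (12) for $(i,T)$, we have $\mathbb E[\psi\mid X_T]=O(b^2)$. So the right side of (13) is $O(b^2+D)$. The imaginary part of the left side is $b\,\sigma^2a^{|\mathrm{PA}_j|}+O(b^2)$.

In both cases $D\ge c_0b$ for small $b$, uniformly in $g$. ∎

### A.7 Lower Bounds

We use the standard inequalities
$$\int\min(\pi_0,\pi_1)\ \ge\ \tfrac12\Big(\int\sqrt{\pi_0\pi_1}\Big)^2\ \ge\ \tfrac12e^{-\mathrm{KL}(\pi_0\|\pi_1)}.$$

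*Proof of Theorem 4.* Assume $\rho\le1/4$.

**(a), (b).** Each class contains a two-node model with one edge and a positive density.

- In class B, take $f(t)=\gamma\min(|t|,1)$.
- In class R, use Proposition 2(b) with $b=\gamma/c_0$.
- In class L, take coefficient $1/2$ and noise density $p\propto e^{-t^2/2+\cos t}$. By the Holley–Stroock perturbation lemma (see Ledoux, 2001), it satisfies the log-Sobolev condition with $\kappa^2=e^2$. Its variance lies in $[e^{-2},e^2]$.

Let $e^{-\lambda}$, with $\lambda>0$, be a lower bound on $\int\sqrt{\pi_0\pi_1}$ for this model and its copy with the two labels exchanged. Put $m=\min\{\lfloor d/2\rfloor,\lfloor k/(5\lambda)\rfloor\}$. Compare $m$ disjoint copies of the model with $m$ reversed copies, leaving the other nodes isolated.

Both models are in the class, and their parent sets differ at $2m$ nodes. Their overlap is at least $\frac12e^{-2k/5}>\rho$. Proposition 1 forces $m$ errors, and $m\ge c\min\{d,k/\lambda\}$ once $k\ge5\lambda$. This proves (a).

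In class R, the two pair densities have ratio in $[e^{-4b},e^{4b}]$. So $1-\int\sqrt{\pi_0\pi_1}\le\frac12(e^{2b}-1)^2$, and we may take $\lambda=4b^2$ for small $b$. This proves (b).

**(c).** Keep the noise of class L, and put $q=\lfloor d/2\rfloor$. Consider matrices $B$ with $\|B\|\le1/2$ whose edges run from the first $q$ nodes to the next $q$. These models are in class L. Since $|(\log p)''|\le2$, Taylor's formula gives
$$\mathrm{KL}(P_B\|P_{B'})\le9\|B-B'\|_F^2 .$$

Compare $B=0$ with a matching whose $q$ coefficients equal $b$, where $b^2=\min\{1/4,\ k/(27q)\}$. The overlap is at least $\frac12e^{-k/3}>\rho$. Proposition 1 gives risk at least $c\min\{d,k\}$.

For the sampling term, use no selection. At least half of all $q\times q$ sign matrices have norm at most $C\sqrt q$. A Hamming ball of radius $q^2/4$ contains at most a fraction $e^{-q^2/8}$ of all sign matrices. So we can choose at least $\frac12e^{q^2/8}$ of the small-norm matrices at pairwise Hamming distance at least $q^2/4$.

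Scale them by $b=c/\sqrt{\max(n,d)}$ with $c$ small. Their $n$-sample divergences are at most $36c^2q^2$, and their squared Frobenius distances are at least $b^2q^2$. Fano's inequality gives risk at least $c'\min\{d,d^2/n\}$ when $q$ exceeds an absolute constant. For bounded $q$, the two-point bound for a single coefficient $\pm b$ gives the same order. The larger of the selection and sampling bounds proves (c). ∎

## B Related Works

**Causal discovery under selection bias.** The closest work is Qiu et al. (2026), which raised the problem of recovering an ANM when selection acts on all variables. Its results concern the exact density under hard selection. They are compatible with Theorem 4, whose truncation region may depend on $n$. Koyuncu et al. (2023) use rejection sampling to construct missingness patterns that mislead structure learning. Harviainen et al. (2026) study exact recovery when a bounded number of independence tests are wrong. In our setting, every test involving a distorted node may be wrong.

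**Truncated and biased samples.** Daskalakis et al. (2018) show that a Gaussian cannot be estimated to arbitrary accuracy under an arbitrary unknown truncation. Accurate estimation is possible for restricted regions, such as those with low-degree boundaries (Vári-Kakas and Wiedmer, 2026). Our selection model is closely related to realizable contamination, which has been studied for parameter estimation problems such as the mean (Ma et al., 2024; Verchand et al., 2026; Diakonikolas et al., 2026).

**Techniques.** The sequential coupling in Appendix A.5 is due to Marton (1996). The indicator of headed sets is the characteristic imset of Studený et al. (2010), and linear programs over parent sets appear in Jaakkola et al. (2010). Residual independence tests underlie the method of Peters et al. (2014). Lemma 2 is an argument by identification at infinity, in the spirit of D'Haultfœuille and Maurel (2013). For linear non-Gaussian models (Shimizu et al., 2006), Zhao et al. (2021) use the precision matrix to remove sinks layer by layer. Yeredor (2000) uses derivatives of the log characteristic function for source separation. Proposition 3 combines these two ingredients in a formula that needs no causal order.
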